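\documentclass[authoryear]{elsarticle}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\NP}{\mathcal{NP}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{frontmatter}
\title{A Square-Root Approximability Threshold for the Minimum Number of Matches Problem in Heat Recovery Network Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The minimum number of matches problem asks for the fewest pairs of hot and cold streams that can carry all the heat in a recovery network. Consider integer data with $n$ hot streams, $k$ temperature intervals and largest hot stream load $h$. The literature reports approximation ratios $O(k)$ and $O(\log n+\log h)$, and excludes only ratios close to one. We show that the logarithmic guarantee is false and that the optimal dependence on $h$ is $\sqrt h$, up to powers of $\log h$. We give an $O(\sqrt{h\log h})$-approximation algorithm, and we prove that ratio $\sqrt h/\log^9h$ is $\NP$-hard under randomized reductions for every large constant $h$. We also improve the $O(k)$ guarantee to $\sqrt k$ times logarithmic factors. A power of $k$ is unavoidable: ratio $k^{1/4-\varepsilon}$ would give quasi-polynomial randomized algorithms for $\NP$. The lower bounds hold when all supplies and demands are 0 or 1, every match is allowed and all matches cost the same.
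\end{abstract}
\end{frontmatter}

\section{Introduction}

A heat exchanger network saves energy by letting the hot streams of a plant heat its cold streams. The sequential design method first fixes the utility loads, then selects as few stream pairs as possible, and finally configures the exchangers \citep{cerda,papoulias,floudas}. Its middle step, the \emph{minimum number of matches} problem, is strongly $\NP$-hard \citep{fs01} and difficult for exact solvers \citep{cgm}. It is therefore natural to ask how close to optimal an efficient heuristic can be.

\citet{fs04} obtain ratio 2 for one temperature interval and $O(k)$ for $k$ intervals. \citet{lkm} improve the former to $3/2$ and show that the latter is tight for water filling. For integer data with largest hot stream load $h$, their analysis of LP rounding gives ratio $h$, and they state an $O(\log n+\log h)$ guarantee for the greedy packing heuristic LHM-LP. \citet{survey} review the area and its open questions. \citet{cll} study the single interval problem as uniform fixed charge transportation, and prove ratio $6/5+\varepsilon$ and APX-hardness. To our knowledge, no earlier result excludes a constant ratio for many intervals.

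This manuscript determines the approximability in terms of $h$. Our main result is that the problem is hard to approximate within $\sqrt h/\log^9h$, while a rounding algorithm attains $O(\sqrt{h\log h})$. In terms of $k$, we prove hardness $k^{1/4-\varepsilon}$ and give an algorithm whose ratio is $\sqrt k$ times logarithmic factors. A small example refutes the guarantee stated for LHM-LP. The lower bounds show that, under standard complexity assumptions, no other heuristic can restore it.

We study the problem as \citet{lkm} define it, with an arbitrary supply or demand for each stream in each interval. The algorithms cover streams of constant heat capacity as a special case. We claim no lower bound for that special case.

Section \ref{sec:def} defines the problem. Section \ref{sec:guar} summarizes the guarantees and treats LHM-LP. Section \ref{sec:alg} presents the two algorithms and Section \ref{sec:hard} the lower bounds. Sections \ref{sec:disc} and \ref{sec:concl} relate the methods to earlier work and list open questions. The appendices contain all proofs.

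\section{The Minimum Number of Matches Problem}
\label{sec:def}

Table \ref{tab:not} lists the notation used throughout. Other symbols are local to the result in which they appear. Logarithms written $\log$ have base 2.

\begin{table}[ht]
\centering
\caption{Nomenclature}\label{tab:not}
\begin{tabular}{ll}
\toprule
$H$, $C$, $T$ & Hot streams, cold streams, temperature intervals\\
$n$, $m$, $k$, $N$ & Their cardinalities, and $N=n+m$\\
$\sigma_{i,s}$, $\delta_{j,t}$ & Supply of $i\in H$ in interval $s$, demand of $j\in C$ in interval $t$\\
$h$, $Q$ & Largest hot stream load $\max_i\sum_s\sigma_{i,s}$, total heat\\
$M$, $\OPT$ & A set of matches, the minimum number of matches\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Problem Definition}

The intervals $T=\{1,\dots,k\}$ are numbered from hottest to coldest. A solution consists of amounts $q_{i,s,j,t}\ge0$, defined only for $s\le t$, such that
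\begin{equation}\label{eq:flow}
\sum_{j,t}q_{i,s,j,t}=\sigma_{i,s}\quad(i\in H,\ s\in T),\qquad
\sum_{i,s}q_{i,s,j,t}=\delta_{j,t}\quad(j\in C,\ t\in T).
\end{equation}
The pair $(i,j)$ is a \emph{match} if it exchanges positive heat. The goal is to minimize the number of matches. A set $M\subseteq H\times C$ is \emph{feasible} if some solution uses only pairs of $M$.

Supplies and demands are nonnegative integers. For data given to precision $\epsilon$, our $h$ is the quantity $h_{\max}/\epsilon$ of \citet{lkm}. We assume that a solution exists, and we delete empty streams and intervals. Then $\OPT\ge\max\{n,m\}$, so $Q\le h\cdot\OPT$. An instance is \emph{binary} if every supply and demand is 0 or 1.

\subsection{Mathematical Model}

We use the following disaggregated relaxation of the transportation model; see \citet{cgm} for formulations of this kind.
\begin{equation}\tag{StrongLP}\label{lp:strong}
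\min\sum_{i,j}y_{i,j}\quad\text{s.t. \eqref{eq:flow}},\quad
\sum_tq_{i,s,j,t}\le\sigma_{i,s}y_{i,j},\quad
\sum_sq_{i,s,j,t}\le\delta_{j,t}y_{i,j},\quad q,y\ge0.
\end{equation}
Its value is at most $\OPT$.

\section{Performance Guarantees and Their Limits}
\label{sec:guar}

An algorithm is \emph{$\rho$-approximate} if it runs in randomized polynomial time, always returns a solution, and uses at most $\rho\cdot\OPT$ matches in expectation. Table \ref{tab:res} collects the results.

\begin{table}[ht]
\centering
\caption{Approximation ratios. The notation $\tilde O$ hides powers of $\log(kNh)$.}\label{tab:res}
\begin{tabular}{llll}
\toprule
Parameter & Earlier ratio & New ratio & New hardness\\
\midrule
Heat load $h$ & $h$ & $O(\sqrt{h\log h})$, Theorem \ref{thm:h} & $\sqrt h/\log^9h$, Theorem \ref{thm:hardh}\\
Intervals $k$ & $O(k)$ & $\tilde O(\sqrt k)$, Theorem \ref{thm:k} & $k^{1/4-\varepsilon}$, Theorem \ref{thm:hardk}\\
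\bottomrule
\end{tabular}
\end{table}

The table omits the logarithmic bound in Theorem 7 of \citet{lkm}. Their heuristic LHM-LP repeatedly adds the match that most increases the transferable heat, subject to the heat residual capacities. The analysis infers that, because $\OPT$ further matches transfer all remaining heat, one match transfers a $1/\OPT$ share of it. This inference fails because two matches can be useless separately and valuable together.

\begin{theorem}\label{thm:lhm}
For every integer $a\ge2$, there is a binary instance with $n=m=a+1$ and $k=h=a^2$ on which LHM-LP selects more than $(a/2)\cdot\OPT$ matches, however it breaks ties.
\end{theorem}
\begin{proof}See \ref{app:lhm}.\end{proof}

\section{Relaxation Rounding Algorithms}
\label{sec:alg}

\subsection{Sampled LP Rounding}

Algorithm \ref{alg:s} oversamples the fractional matches and pays at most one further match for each unit of heat that the sample cannot carry. We prove that oversampling by a factor $g$ leaves only $O(Q\log(h+1)/g)$ such units. Balancing the two costs gives a square root.

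\begin{algorithm}[ht]
\caption{Sampled LP Rounding (SLPR)}\label{alg:s}
\begin{algorithmic}[1]
\State Find an optimal solution $(q^f,y)$ of \eqref{lp:strong}. Set $g=\lceil4\sqrt{h\ln(h+1)}\rceil$.
\State Put each pair $(i,j)$ in $M$ independently with probability $\min\{1,gy_{i,j}\}$.
\State Return an integral solution of \eqref{eq:flow} that minimizes the heat sent by pairs outside $M$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:h}
Algorithm SLPR is $8\sqrt{h\ln(h+1)}$-approximate.
\end{theorem}
\begin{proof}See \ref{app:alg}.\end{proof}

\subsection{Class LP Rounding}

For large loads we use a relaxation that does not select pairs at all. It decides how many matches each stream receives, and it sorts the heat into classes within which any supply can serve any demand.

A \emph{class} is a pair $c=(t,\theta_c)$ with $t\in T$ and $\theta_c\in\{1,2,4,\dots,2^{\lceil\log h\rceil}\}$. It represents the transfers of size about $\theta_c$ received in interval $t$. There are $\kappa=k(1+\lceil\log h\rceil)$ classes.

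Let $d=1+\lceil\log k\rceil$, and let $\mathcal D$ consist of the ranges at the nodes of a balanced binary tree over $T$. Each interval lies in at most $d$ members of $\mathcal D$. Each run of consecutive intervals is a disjoint union of at most $2d$ members. A \emph{piece} is a pair $(u,I)$ such that stream $u$ has positive load $a_{u,I}$ in $I\in\mathcal D$. For cold $u$, we require $I$ to be a single interval. A hot piece is eligible for $(t,\theta)$ if $\max I\le t$, and a cold piece is eligible if $I=\{t\}$.

Variable $z_{u,I,c}\ge0$ is the fraction of a piece sent to an eligible class, and $x_{u,c}=\sum_Ia_{u,I}z_{u,I,c}$. Variable $\pi_u\ge1$ estimates the number of matches of $u$. \emph{ClassLP} minimizes $\sum_u\pi_u$ subject to
\begin{align}
&\textstyle\sum_{I\ni s}\sum_cz_{u,I,c}=1&&\text{whenever $u$ has positive load in $s$},\label{c1}\\
&\textstyle\sum_{i\in H}x_{i,c}=\sum_{j\in C}x_{j,c}=\Phi_c&&\text{for all }c,\label{c2}\\
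&x_{u,c}\le\theta_c\pi_u&&\text{for all }u,c,\label{c3}\\
&\textstyle\sum_{u,I}z_{u,I,c}\le10d\,\Phi_c/\theta_c&&\text{for all }c.\label{c4}
\end{align}
Equations \eqref{c1} and \eqref{c2} conserve heat. Constraints \eqref{c3} spread each large class over many potential matches, so one random graph can serve all large classes. Constraints \eqref{c4} allow us to confine the small classes to few streams.

\begin{algorithm}[ht]
\caption{Class LP Rounding (CLPR)}\label{alg:c}
\begin{algorithmic}[1]
\State Solve ClassLP. Give stream $u$ a set of $\lceil\pi_u\rceil$ \emph{ports}, and let $P$ be the total number of ports.
\State If $P<\sqrt\kappa$, return any solution.
\State Call $c$ \emph{large} if $\Phi_c\ge\theta_cP/\sqrt\kappa$, and \emph{small} otherwise.
\State Redistribute the heat by Lemma \ref{lem:sparse}, and match each small class greedily.
\State Join each hot port to each cold port independently with probability $\rho=\min\{1,250\sqrt\kappa\ln(\kappa P)/P\}$.
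\State Route each large class through the joined ports. If this fails, return any solution.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:k}
Algorithm CLPR is $O\big(\sqrt\kappa\,(\log^2k+\log(\kappa N))\big)$-approximate.
\end{theorem}
\begin{proof}See \ref{app:alg}.\end{proof}

\section{Hardness of Approximation}
\label{sec:hard}

A reduction to this problem faces two obstacles. First, it can neither forbid a match nor make one expensive, so any single gadget can be bypassed by one extra match. Second, a tight bound requires a gap close to $r$ from gadgets with about $r$ streams, each stream appearing in about $r^2$ gadgets. Section \ref{sec:walk} constructs a path problem with this nearly linear gap. Section \ref{sec:scen} embeds it so that a bypassing match is rarely useful twice.

\subsection{A Hashing Walk}
\label{sec:walk}

A \emph{constraint graph} is a multigraph on a set $V$ in which each directed edge $e$ carries a relation $\Pi_e\subseteq\Sigma^2$. Reversing an edge transposes its relation. We use the PCP theorem in the following form, which combines the main theorem and the preprocessing lemma of \citet{dinur}.

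\begin{quote}
There are a fixed alphabet $\Sigma$ and constants $d_0$, $\gamma_0>0$ and $0\le\lambda_0<1$ with the following property. Given a $d_0$-regular constraint graph whose random walk has second eigenvalue at most $\lambda_0$, it is $\NP$-hard to distinguish two cases. \textsc{Yes}: some assignment $V\to\Sigma$ satisfies every edge. \textsc{No}: every assignment violates at least a $\gamma_0$ fraction of the edges.
\end{quote}

Put $D=|\Sigma|^2$. Let $\ell$ be an integer larger than a suitable absolute constant, and set $G=\mathbb F_2^\ell$ and $r=2^\ell$. \ref{app:walk} fixes parameters $p=\Theta(\ell)$, $\tau=\Theta(\ell^2)$ and $\zeta,\mu=\Theta(1/\ell)$.

A \emph{position} $\omega=(v,Z)$ consists of vertices $v=(v_1,\dots,v_p)\in V^p$ and tables $Z_1,\dots,Z_p:\Sigma\to G$. Let $\Omega$ be the set of positions. The hash of $x\in\Sigma^p$ is $Z(x)=\sum_iZ_i(x_i)$.

One \emph{step} picks a uniform slot $i$ and replaces $Z_i$ by a fresh uniform table $Z_i'$. With probability $\zeta$, it also moves $v_i$ along a uniform edge $e$ and sets $\Pi=\Pi_e$. Otherwise it keeps $v_i$ and lets $\Pi$ be equality. The step defines the arcs
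\[
b\ \longrightarrow\ b+Z_i(a)+Z_i'(a')\qquad(b\in G,\ (a,a')\in\Pi).
\]
Starting at a uniform $\omega_0$, take $\tau$ steps to obtain $\omega_1,\dots,\omega_\tau$. Their arcs form a graph $\Gamma$ with vertices $(s,b)$, where $s\in\{0,\dots,\tau\}$ is the \emph{level} and $b\in G$. In-degrees and out-degrees are at most $D$.

\begin{lemma}\label{lem:walk}
In the \textsc{Yes} case, there is a map $b^*:\Omega\to G$ such that the vertices $(s,b^*(\omega_s))$ always form a path in $\Gamma$. In the \textsc{No} case, fix any lists $T_s(\omega)\subseteq G$ of size at most $\mu r$. The probability that $\Gamma$ has a path $(0,b_0),\dots,(\tau,b_\tau)$ with $b_s\in T_s(\omega_s)$ for all $s$ is at most $1/8$.
\end{lemma}
\begin{proof}See \ref{app:walk}.\end{proof}

An \emph{elementary change} of a position flips one bit of one table, moves one $v_i$ along an edge, or does nothing. Each position admits at most $\Delta=O(\ell^2)$ elementary changes. We split each step into $1+|\Sigma|\ell$ of them by updating $v_i$ and then the bits of $Z_i$ in order. Every intermediate position is uniformly distributed.

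\subsection{From Walks to Heat Exchange Scenarios}
\label{sec:scen}

Let $L=3\ell$ and $\Lambda=\mathbb F_2^L$, and identify $G$ with the first $\ell$ coordinates of $\Lambda$. Elements of $\Lambda$ are \emph{addresses}. The \emph{bridge} from $x$ to $x'$ is the sequence of $L+1$ addresses obtained by overwriting the bits of $x$ with those of $x'$, one at a time and in order.

A \emph{node} is a triple consisting of a layer in $\{1,\dots,J\}$, a position and an address. Each layer has $S=|\Omega||\Lambda|$ nodes. A \emph{scenario} is a random family of paths whose \emph{points} are placed at nodes. Consecutive points lie in consecutive layers, and different points may share a node. It is drawn as follows.

\begin{enumerate}
\item Draw the walk and $\Gamma$. Add $\ell$ levels with position $\omega_0$ before level 0, and $\ell$ levels with position $\omega_\tau$ after level $\tau$. The $j$-th step of either extension has arcs $b\to b$ and $b\to b+e_j$, where $e_j$ is the $j$-th unit vector. Thus the \emph{root} $(-\ell,0)$ reaches all of level 0, and all of level $\tau$ reaches the \emph{terminal} $(\tau+\ell,0)$.
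\item For each vertex $(s,b)$, build a \emph{cluster} from independent uniform addresses $\lambda$, $\nu_1,\dots,\nu_D$ and $\nu'_1,\dots,\nu'_D$. Its $D$ \emph{in-paths} follow the bridges from $\nu_a$ to $\lambda$. Its $D$ \emph{out-paths} follow the bridges from $\lambda+b$ to $\nu'_a$. On the added levels, the out-paths start from $\lambda$ instead. All these points have position $\omega_s$. The in-paths of a level occupy the same $L+1$ layers, and its out-paths occupy the next $L+1$.
\item By a rule that depends only on the graph, give each arc its own out-path at its tail and its own in-path at its head. Join the two by a \emph{link}. The link first performs the $1+|\Sigma|\ell$ elementary changes from $\omega_s$ to $\omega_{s+1}$, and then follows the bridge between the two end addresses. The out-path, link and in-path form the \emph{route} of the arc.
\end{enumerate}

This uses $J=O(\ell^3)$ layers. Each layer contains at most $rD$ points, and they share one uniformly distributed position. A node is \emph{active} if it holds a point. The \emph{source} is the start of the root's first in-path. The \emph{sink} is the end of the terminal's first out-path.

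Every node defines one hot stream and one cold stream, so a match is an ordered pair of nodes. We place a scenario in a \emph{block} of $J$ consecutive temperature intervals. In the $j$-th interval of the block, each active node of layer $j$ supplies one unit unless it is the sink, and demands one unit unless it is the source. A set $M$ \emph{serves} the scenario if it contains a path from source to sink through active nodes of nondecreasing layers. Define
\[
v_0=\lfloor\mu rS/(8D^2)\rfloor=\Theta(rS/\ell).
\]

\begin{lemma}\label{lem:scen}
In the \textsc{Yes} case, a single set $M^*$ of $O(\ell^5S)$ matches can transfer all the heat of every scenario. In the \textsc{No} case, any fixed set of at most $v_0$ matches serves a random scenario with probability at most $3/8$.
\end{lemma}
\begin{proof}See \ref{app:hard}.\end{proof}

\subsection{Inapproximability Bounds}

Sampling enough scenarios and giving each its own block yields the main theorem. With Theorem \ref{thm:h}, it locates the approximability threshold at $\sqrt h$, up to powers of $\log h$.

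\begin{theorem}\label{thm:hardh}
For every sufficiently large constant $h_0$, there is no $(\sqrt{h_0}/\log^9h_0)$-approximation algorithm for binary instances with $h\le h_0$, unless $\NP\subseteq\mathcal{BPP}$.
\end{theorem}
\begin{proof}See \ref{app:hard}.\end{proof}

Packing many scenarios into each block reduces the number of intervals. Below, $\mathrm{BPTIME}(f(x))$ denotes bounded-error randomized time $f(x)$ on inputs of length $x$.

\begin{theorem}\label{thm:hardk}
The following hold for binary instances.
\begin{enumerate}
\item[(i)] For all constants $0<\varepsilon\le1/4$ and $c\ge0$, there is no $(k^{1/4-\varepsilon}\log^cN)$-approximation algorithm, unless $\NP\subseteq\mathrm{BPTIME}(x^{O(\log\log x)})$.
\item[(ii)] For some constant $c>0$, there is no $2^{c\sqrt{\log N}}$-approximation algorithm, unless $\NP\subseteq\mathrm{BPTIME}(x^{O(\log x)})$.
\end{enumerate}
Both statements also hold for the class of instances in which every stream has positive load in every interval.
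\end{theorem}
\begin{proof}See \ref{app:hard}.\end{proof}

\section{Discussion of Contributions}
\label{sec:disc}

Section \ref{sec:alg} builds on familiar tools. SLPR is randomized rounding \citep{rt}. Its analysis must cope with one match being reused in many intervals that are coupled by residual heat, and it does so by splitting the dual solution into temperature windows. CLPR combines a Shapley--Folkman style vertex argument \citep{starr} with the observation, known from process flexibility, that expanders support many transportation problems at once \citep{chou}.

Section \ref{sec:hard} uses the PCP theorem as its only external hardness result, but several of its ideas have precedents. Hashing labels linearly and isolating the lowest Fourier level resembles the Grassmann and short code tests \citep{kms,bks}. \citet{mz} use such tests to obtain a nearly optimal tradeoff between alphabet size and soundness. The principle that most coordinates of a long answer are determined by the others appears in \citet{fk}, and operator norms of games appear in \citet{ds}. Encoding label choices as directed paths goes back to \citet{dk}. Sampling constraints to bound their number follows \citet{trevisan} and \citet{laek}. Splitting a node into a supplier and a consumer is standard; see \citet{cll}. The new ingredients are Lemma \ref{lem:walk}, which tolerates lists of size $\Omega(r/\log r)$, and the random addresses, which take over the role of forbidden matches.

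\section{Conclusion}
\label{sec:concl}

Unless $\NP\subseteq\mathcal{BPP}$, the best ratio for the minimum number of matches problem, as a function of the largest heat load, is $\sqrt h$ up to powers of $\log h$. In particular, no constant ratio is possible. Two questions remain open. Up to logarithmic factors, the best exponent of $k$ lies between $1/4$ and $1/2$, and we do not determine it. We also do not know whether constant heat capacities permit a constant ratio. Our lower bounds show that any such guarantee must use the shape of the heat profiles, since the transportation model alone cannot provide it.

\begin{thebibliography}{99}\small
\bibitem[Barak et al.(2019)]{bks} Barak, B., Kothari, P., Steurer, D., 2019. Small-set expansion in shortcode graph and the 2-to-2 conjecture. ITCS.
\bibitem[Cerda and Westerberg(1983)]{cerda} Cerda, J., Westerberg, A.W., 1983. Synthesizing heat exchanger networks having restricted stream/stream matches using transportation problem formulations. Chem. Eng. Sci. 38.
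\bibitem[Chen et al.(2015)]{cgm} Chen, Y., Grossmann, I.E., Miller, D.C., 2015. Computational strategies for large-scale MILP transshipment models for heat exchanger network synthesis. Comput. Chem. Eng. 82.
\bibitem[Chen et al.(2025)]{cll} Chen, Y., Li, S., Liang, Z., 2025. Complexity and approximation algorithms for fixed charge transportation problems. arXiv:2504.18037.
\bibitem[Chou et al.(2011)]{chou} Chou, M.C., Chua, G.A., Teo, C.-P., Zheng, H., 2011. Process flexibility revisited: the graph expander and its applications. Oper. Res. 59.
\bibitem[Dinur(2007)]{dinur} Dinur, I., 2007. The PCP theorem by gap amplification. J. ACM 54(3).
\bibitem[Dinur and Steurer(2014)]{ds} Dinur, I., Steurer, D., 2014. Analytical approach to parallel repetition. STOC.
\bibitem[Dodis and Khanna(1999)]{dk} Dodis, Y., Khanna, S., 1999. Designing networks with bounded pairwise distance. STOC.
\bibitem[Feige and Kilian(2000)]{fk} Feige, U., Kilian, J., 2000. Two-prover protocols: low error at affordable rates. SIAM J. Comput. 30.
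\bibitem[Floudas et al.(1986)]{floudas} Floudas, C.A., Ciric, A.R., Grossmann, I.E., 1986. Automatic synthesis of optimum heat exchanger network configurations. AIChE J. 32.
\bibitem[Furman and Sahinidis(2001)]{fs01} Furman, K.C., Sahinidis, N.V., 2001. Computational complexity of heat exchanger network synthesis. Comput. Chem. Eng. 25.
\bibitem[Furman and Sahinidis(2004)]{fs04} Furman, K.C., Sahinidis, N.V., 2004. Approximation algorithms for the minimum number of matches problem in heat exchanger network synthesis. Ind. Eng. Chem. Res. 43.
\bibitem[Khot et al.(2017)]{kms} Khot, S., Minzer, D., Safra, M., 2017. On independent sets, 2-to-2 games, and Grassmann graphs. STOC.
\bibitem[Laekhanukit(2014)]{laek} Laekhanukit, B., 2014. Parameters of two-prover-one-round game and the hardness of connectivity problems. SODA.
\bibitem[Letsios et al.(2018)]{lkm} Letsios, D., Kouyialis, G., Misener, R., 2018. Heuristics with performance guarantees for the minimum number of matches problem in heat recovery network design. Comput. Chem. Eng. 113. Theorem numbers refer to arXiv:1709.04688.
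\bibitem[Letsios et al.(2019)]{survey} Letsios, D., Baltean-Lugojan, R., Ceccon, F., Mistry, M., Wiebe, J., Misener, R., 2019. Approximation algorithms for process systems engineering. arXiv:1909.12328.
\bibitem[Minzer and Zheng(2024)]{mz} Minzer, D., Zheng, K.Z., 2024. Near optimal alphabet-soundness tradeoff PCPs. arXiv:2404.07441.
\bibitem[Papoulias and Grossmann(1983)]{papoulias} Papoulias, S.A., Grossmann, I.E., 1983. A structural optimization approach in process synthesis II: heat recovery networks. Comput. Chem. Eng. 7.
\bibitem[Raghavan and Thompson(1987)]{rt} Raghavan, P., Thompson, C.D., 1987. Randomized rounding. Combinatorica 7.
\bibitem[Starr(1969)]{starr} Starr, R.M., 1969. Quasi-equilibria in markets with non-convex preferences. Econometrica 37.
\bibitem[Trevisan(2001)]{trevisan} Trevisan, L., 2001. Non-approximability results for optimization problems on bounded degree instances. STOC.
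\end{thebibliography}

\appendix

\section{Greedy Packing}
\label{app:lhm}

\begin{proof}[Proof of Theorem \ref{thm:lhm}]
Number both the hot and the cold streams $0,1,\dots,a$. Create one interval for each $(i,j)\in\{1,\dots,a\}^2$. In it, hot streams $0$ and $i$ each supply one unit, and cold streams $0$ and $j$ each demand one unit. All residual capacities are zero, so LHM-LP sends no heat between intervals. The $2a$ matches $(i,0)$ and $(0,j)$ with $i,j\ge1$ are feasible.

The heuristic first selects $(0,0)$, which carries $a^2$ units, whereas every other pair carries at most $a$. Suppose it currently holds $(0,0)$ and some pairs $(i,j)$ with $i,j\ge1$. Interval $(i,j)$ then exchanges two units if $(i,j)$ is selected, and one unit otherwise. Adding $(i,0)$ or $(0,j)$ alone gains nothing. Adding a missing $(i,j)$ gains one unit. By induction, the heuristic ends with $a^2+1$ matches.
\end{proof}

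\section{Relaxation Rounding Algorithms}
\label{app:alg}

\begin{proof}[Proof of Theorem \ref{thm:h}]
The last step of SLPR is a transportation problem, so it has an integral optimum. Let $R$ be its value. The output has at most $|M|+R$ matches, and $\E|M|\le g\cdot\OPT$. We prove that
\begin{equation}\label{eq:R}
\E R\le14\,Q\ln(h+1)/g.
\end{equation}
Since $Q\le h\cdot\OPT$ and $4\le g/\sqrt{h\ln(h+1)}\le5.21$, this implies the theorem.

\emph{Splitting the dual.} Consider only supply nodes $(i,s)$ with $\sigma_{i,s}>0$ and demand nodes $(j,t)$ with $\delta_{j,t}>0$. Take an integral optimal dual solution $(\alpha,\beta)$. For $s\le t$, it satisfies $\beta_{j,t}-\alpha_{i,s}\le1$, and $\beta_{j,t}-\alpha_{i,s}\le0$ if $(i,j)\in M$. Because $q^f$ satisfies \eqref{eq:flow},
\[
R=\sum q^f_{i,s,j,t}(\beta_{j,t}-\alpha_{i,s}).
\]
Hence $R$ is at most the $q^f$-flow on the arcs with $\beta_{j,t}-\alpha_{i,s}=1$.

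A \emph{window} is a run of consecutive intervals. Let $\varphi(t)=\min\{\alpha_{i,s}:s\le t\}$, and partition $T$ into the maximal windows on which the nonincreasing function $\varphi$ is constant. Every arc satisfies
\[
\alpha_{i,s}\ge\varphi(s)\ge\varphi(t)\ge\beta_{j,t}-1.
\]
So an arc with difference 1 lies within one window $W$ of the partition. It goes from the set $X$ of supply nodes of $W$ with $\alpha=\varphi$ to the set $Y$ of demand nodes of $W$ with $\beta=\varphi+1$.

Let $a_u$ be the load of stream $u$ in $W$, and let $n_W=\sum_ua_u$. For an integer $w\ge1$, let $E_w$ consist of the pairs $(i,j)$ with $a_i,a_j\ge w$ that have nodes $(i,s)\in X$ and $(j,t)\in Y$ with $s\le t$. Then $E_w\cap M=\emptyset$. By \eqref{lp:strong}, the flow from $i$ to $j$ within $W$ is at most $y_{i,j}\min\{a_i,a_j\}$. The flow from $X$ to $Y$ is therefore at most
\[
\sum_{w=1}^{\min\{h,n_W\}}y(E_w),\qquad\text{where }y(E)=\sum_{(i,j)\in E}y_{i,j}.
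\]

\emph{Counting the possibilities.} Now fix any window $W$ and any $w$, before sampling. For arbitrary $X$ and $Y$, the set $E_w$ is determined by the earliest node in $X$ of each hot stream and the latest node in $Y$ of each cold stream, if any. Only streams with $a_u\ge w$ matter. So there are at most $e^{S_w}$ candidates for $E_w$, where $S_w=\sum_{u:a_u\ge w}\ln(a_u+1)$.

A candidate $E$ avoids $M$ with probability at most $e^{-gy(E)}$. Let $F_{W,w}$ be the largest $y(E)$ among the candidates that avoid $M$. Integrating the bound $\Pr[F_{W,w}>x]\le e^{S_w-gx}$ gives
\begin{equation}\label{eq:excess}
\E\big(F_{W,w}-(S_w+3\ln n_W)/g\big)^+\le n_W^{-3}/g.
\end{equation}
Since $\ln(1+a)/a$ is decreasing, $\min\{a,h\}\ln(a+1)\le a\ln(h+1)$. Consequently,
\[
\sum_{w=1}^{\min\{h,n_W\}}(S_w+3\ln n_W)\le4n_W\ln(h+1).
\]
The values $n_W$ sum to $2Q$ over any partition. We bound the excess terms by summing \eqref{eq:excess} over \emph{all} windows and all $w\le n_W$. Windows with the same first interval have distinct values $n_W$, so this sum is at most $\sum_Wn_W^{-2}/g\le2k/g\le4Q/g$. Thus $\E R\le(8\ln(h+1)+4)Q/g$, which gives \eqref{eq:R}.
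\end{proof}

The analysis of CLPR needs three lemmas.

\begin{lemma}\label{lem:valid}
ClassLP has value at most $2\,\OPT$. Hence $P\le4\,\OPT$.
\end{lemma}
\begin{proof}
Take an optimal solution with integral flows, and let $\pi_u$ be the number of matches of $u$. Assign each positive transfer $q_{i,j,t}=\sum_sq_{i,s,j,t}$ to the class $(t,\theta)$ with $\theta/2<q_{i,j,t}\le\theta$. This gives \eqref{c2} and \eqref{c3}, and class $c$ contains at most $2\Phi_c/\theta_c$ transfers.

Order the heat of hot stream $i$ by interval, and give consecutive portions of it to the transfers of $i$ in order of $t$. By feasibility, a transfer received in $t$ gets heat only from intervals $s\le t$. Its portion consists of at most two fractions of single intervals and at most $2d$ whole pieces. On the cold side it uses a fraction of one piece. These fractions define $z$ and satisfy \eqref{c1}. Each transfer contributes at most $2d+3\le5d$ to $\sum z$, which proves \eqref{c4}. Finally, $\lceil\pi_u\rceil\le2\pi_u$ in any solution of ClassLP.
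\end{proof}

\begin{lemma}\label{lem:sparse}
Let $z_0=10dP\sqrt\kappa$. In polynomial time, the heat can be redistributed among the classes so that:
\begin{enumerate}
\item[(i)] class $c=(t,\theta_c)$ receives supply $\Phi_c$ from intervals $s\le t$ and demand $\Phi_c$ from interval $t$;
\item[(ii)] each stream $u$ contributes at most $2\theta_c\pi_u$ to each large class $c$;
\item[(iii)] at most $4dz_0+4\kappa$ pairs $(u,c)$ with $c$ small have a positive contribution.
\end{enumerate}
\end{lemma}
\begin{proof}
Define the \emph{mass} of a piece as the sum of its variables over the small classes. By \eqref{c4}, the total mass is at most $z_0$. A piece is \emph{heavy} if its mass exceeds $1/(2d)$, and \emph{light} otherwise. There are at most $2dz_0$ heavy pieces.

First replace the small-class variables of the heavy pieces by a basic nonnegative solution of the equations that preserve each such piece's mass and each class's total supply and demand. At most $2dz_0+2\kappa$ of these variables remain positive.

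Call the small-class variables of light pieces \emph{loose}, and all other variables \emph{fixed}. Each interval lies in at most $d$ pieces of a stream. So the fixed variables distribute at least half of every supply and demand.

Let $z'\ge0$ be any choice of loose variables that gives each light piece mass at most $1/(2d)$. Distribute each individual supply or demand first according to $z'$. Distribute its remainder in the proportions prescribed by the fixed variables. This multiplies each fixed contribution by at most 2, so (ii) holds.

The total supply and demand of each class are affine in $z'$. Require all $2\kappa$ totals to keep their values, which the current loose variables do. Choose a vertex of the resulting polytope that minimizes $\sum z'$. Then $\sum z'\le z_0$, so at most $2dz_0$ mass constraints are tight. The vertex therefore has at most $2dz_0+2\kappa$ positive coordinates. This gives (i) and (iii).
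\end{proof}

\begin{lemma}\label{lem:exp}
With probability at least $1-3/P^2$, every large class can be routed through the joined ports.
\end{lemma}
\begin{proof}
Assume $\rho<1$, since otherwise the claim is immediate. Fix a large class $c$. Split each stream's contribution equally among its ports and divide by $2\theta_c$. The resulting port weights $w$ are at most 1. Each side has the same total weight $\Phi\ge P/(2\sqrt\kappa)$.

Let $X$ be a set of $x$ ports on one side, with $1\le x\le x_0=\lceil2/\rho\rceil$, and let $\partial X$ be its neighborhood. As $\rho x\le3$,
\[
\E\,w(\partial X)\ge(1-e^{-\rho x})\Phi\ge0.3\rho x\Phi\ge37.5\,x\ln(\kappa P).
\]
By the Chernoff bound, $w(\partial X)$ falls below $0.6$ times its mean with probability at most $(\kappa P)^{-3x}$. Summing over classes, sides and sets gives at most $2\kappa\sum_{x\ge1}P^x(\kappa P)^{-3x}\le3/P^2$.

Suppose that none of these events occurs. Sets of size $x\le x_0$ have $w(\partial X)\ge x$. Sets of size at least $x_0$ have $w(\partial X)\ge0.6(1-e^{-2})\Phi>\Phi/2$. So every set on either side satisfies
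\begin{equation}\label{eq:expand}
w(\partial X)\ge\min\{w(X),\Phi/2\}.
\end{equation}
If the class cannot be routed, Hall's condition gives a hot set $X$ with $w(\partial X)<w(X)$. By \eqref{eq:expand}, $w(X)>\Phi/2$. Let $Y$ be the set of cold ports outside $\partial X$. Then $w(\partial Y)\le\Phi-w(X)<\min\{w(Y),\Phi/2\}$, contradicting \eqref{eq:expand}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:k}]
Any solution has at most $nm\le P^2$ matches. This is at most $P\sqrt\kappa$ when $P<\sqrt\kappa$, so assume $P\ge\sqrt\kappa$.

By Lemma \ref{lem:sparse}(i), each class is a balanced single interval problem. Greedy matching exhausts a stream with each match, so the small classes need at most $4dz_0+4\kappa=O(d^2P\sqrt\kappa)$ matches. The expected number of joined port pairs is at most $\rho P^2=O(P\sqrt\kappa\ln(\kappa P))$. By Lemma \ref{lem:exp}, failure adds at most 3 to the expectation. The bound $P\le4\,\OPT\le4nm$ of Lemma \ref{lem:valid} completes the proof.
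\end{proof}

\section{The Hashing Walk}
\label{app:walk}

Set
\[
\gamma=\frac{(1-\lambda_0)\gamma_0^2}{36},\quad
p=\Big\lceil\frac{128D^2}{\gamma^2}\Big\rceil\ell,\quad
\zeta=\frac{\gamma}{8D^2p},\quad
\eta=\frac{\zeta\gamma}{8},\quad
\mu=\frac{\eta}{2D},\quad
\tau=\Big\lceil\frac{\ln(8r)}{\eta}\Big\rceil.
\]
Inner products and norms use uniform probability measures. We begin with a weighted form of the \textsc{No} case.

\begin{lemma}\label{lem:weight}
In the \textsc{No} case, every assignment $\phi:V\to\Sigma$ and every $c:V\to\mathbb R$ satisfy
\[
\E_{e=(v,v')}\big[c(v)c(v')\,\mathbf 1\{(\phi(v),\phi(v'))\in\Pi_e\}\big]\le(1-\gamma)\|c\|^2.
\]
\end{lemma}
\begin{proof}
We may assume $c\ge0$ and $\|c\|=1$. Put $\rho=\|c-\E c\|$. The eigenvalue bound shows that the left side is at most $1-(1-\lambda_0)\rho^2$. Expanding $c$ around its mean shows that it is also at most $1-\gamma_0+3\rho$. Use the first bound if $\rho\ge\gamma_0/6$, and the second otherwise.
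\end{proof}

For $f:\Omega\times G\to\mathbb R$, define
\[
(\mathsf Af)(\omega,b)=\E\sum_{(a,a')\in\Pi}f\big(\omega',\,b+Z_i(a)+Z_i'(a')\big),
\]
where the expectation is over one step from $\omega$ to $\omega'$. Write $\mathsf A=(1-\zeta)\mathsf R+\zeta\,\E_i\mathsf B_i$. Here $\mathsf R$ conditions on the step keeping the vertices, and $\mathsf B_i$ conditions on a move in slot $i$. Steps are reversible, so these operators are symmetric. Their entries are nonnegative, and $\|\mathsf B_i\|\le D$ by the Cauchy--Schwarz inequality.

The next lemma is the core of the lower bound. A function that is nearly preserved by $\mathsf R$ must be built from hashes of label tuples. If its support is sparse, few tuples can matter. A typical slot then has a definite label, and Lemma \ref{lem:weight} applies.

\begin{lemma}\label{lem:norm}
In the \textsc{No} case, let $U\subseteq\Omega\times G$ contain at most $2\mu r$ values $b$ for each position. If $f$ is supported on $U$ and $\|f\|=1$, then $\ip f{\mathsf Af}\le1-\eta$.
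\end{lemma}
\begin{proof}
Write $\bar\mu=2\mu$, and let $f_v(Z,b)$ be the restriction of $f$ to $v\in V^p$.

\emph{Step 1: Fourier decomposition.} Expand each $f_v$ in the characters
\[
(-1)^{\alpha\cdot b+\sum_{i,a}\xi_i(a)\cdot Z_i(a)},\qquad\alpha\in G,\quad\xi_i:\Sigma\to G.
\]
Let $\alpha\mathbf 1_a$ denote the map that sends $a$ to $\alpha$ and all other labels to 0. Apply the term $(a,a')$ of a step in slot $i$ to a character, and average over $Z_i'$. The result is zero unless $\xi_i=\alpha\mathbf 1_{a'}$. In that case it is the character with $\xi_i$ replaced by $\alpha\mathbf 1_a$.

It follows that $\mathsf R$ is diagonal in this basis. It has eigenvalue 1 on the \emph{aligned} characters
\[
\chi_{\alpha,x}(Z,b)=(-1)^{\alpha\cdot(b+Z(x))},\qquad\alpha\ne0,\quad x\in\Sigma^p.
\]
Its eigenvalue is at most $1-1/p$ on all other characters with $\alpha\ne0$, and at most $D$ on those with $\alpha=0$.

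Let $\hat f_v(\alpha,x)$ be the coefficient of $\chi_{\alpha,x}$, and put $w_v(x)=\sum_{\alpha\ne0}\hat f_v(\alpha,x)^2$. Call $x$ \emph{heavy} for $v$ if $w_v(x)>\|f_v\|^2/r^2$, and \emph{light} otherwise. Each $v$ has at most $r^2$ heavy tuples. Decompose
\[
f=f_0+f_\perp+f_L+f_H
\]
into four orthogonal parts: the characters with $\alpha=0$, the non-aligned characters with $\alpha\ne0$, the light aligned characters and the heavy aligned characters. Since $f_0=\E_bf$, the Cauchy--Schwarz inequality gives $\|f_0\|^2\le\bar\mu$. As $D\bar\mu=\eta$,
\begin{equation}\label{eq:refresh}
\ip f{\mathsf Rf}\le1+\eta-\|f_\perp\|^2/p.
\end{equation}

\emph{Step 2: the light part is small.} Fix $v$ with $f_v\ne0$, and rescale within this step so that $\|f_v\|=1$. Its light part is $u=\sum_{\alpha\ne0}u_\alpha(Z)(-1)^{\alpha\cdot b}$, where
\[
u_\alpha(Z)=\sum_{x\text{ light}}\hat f_v(\alpha,x)(-1)^{\alpha\cdot Z(x)}.
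\]
By Parseval's identity,
\[
\E_Z\operatorname{Var}_b(u^2)=\sum_{\alpha_1+\alpha_2=\alpha_3+\alpha_4\ne0}\E[u_{\alpha_1}u_{\alpha_2}u_{\alpha_3}u_{\alpha_4}],
\]
with all $\alpha_j$ nonzero. The function $u_\alpha$ depends only on the bits $\alpha\cdot Z_i(a)$. These families of bits are independent for linearly independent vectors $\alpha$.

The terms with $\{\alpha_1,\alpha_2\}=\{\alpha_3,\alpha_4\}$ therefore total at most $2(\sum_\alpha\E u_\alpha^2)^2\le2$. In every other term the four vectors are distinct, so $\alpha_1,\alpha_2,\alpha_3$ are linearly independent with sum $\alpha_4$. Then
\[
\E\prod_{j=1}^4(-1)^{\alpha_j\cdot Z(x^j)}=\prod_{j=1}^3\E(-1)^{\alpha_j\cdot(Z(x^j)+Z(x^4))},
\]
which is 1 if $x^1=x^2=x^3=x^4$ and 0 otherwise. These terms total at most
\[
\sum_{x\text{ light}}\Big(\sum_{\alpha\ne0}|\hat f_v(\alpha,x)|\Big)^4\le r^2\sum_{x\text{ light}}w_v(x)^2\le1.
\]
Thus $\E_Z\operatorname{Var}_b(u^2)\le3$. For each $Z$,
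\[
\E_b[\mathbf 1_Uu^2]\le\bar\mu\,\E_bu^2+\sqrt{\bar\mu\operatorname{Var}_b(u^2)}.
\]
Averaging gives $\|\mathbf 1_Uu\|^2\le\bar\mu+\sqrt{3\bar\mu}\le3\sqrt{\bar\mu}$. Also, $\|u\|^2=\ip{f_v}u=\ip{f_v}{\mathbf 1_Uu}\le\|\mathbf 1_Uu\|$. Undoing the rescaling and averaging over $v$ yields $\|f_L\|\le2\bar\mu^{1/8}$.

\emph{Step 3: the heavy part behaves like an assignment.} For each $v$ that has a heavy tuple, let $X$ be a random heavy tuple drawn in proportion to $w_v$. Write $X_{-i}$ for $X$ without coordinate $i$. The chain rule for Shannon entropy gives
\[
\sum_i\mathrm H(X_i\mid X_{-i})\le\mathrm H(X)\le2\ell.
\]
Let $\phi_i(v,x_{-i})$ be a most likely value of $X_i$ given $X_{-i}=x_{-i}$, chosen arbitrarily where this is undefined. A distribution with largest probability $p_{\max}$ has entropy at least $\log(1/p_{\max})\ge1-p_{\max}$. Hence $\Pr[X_i\ne\phi_i(v,X_{-i})]\le\mathrm H(X_i\mid X_{-i})$.

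Obtain $f^i$ from $f_H$ by keeping only the coefficients with $x_i=\phi_i(v,x_{-i})$. The last two inequalities give $\E_i\|f_H-f^i\|^2\le2\ell/p$.

By the calculation in Step 1, $\mathsf B_i$ maps aligned characters to aligned characters and preserves $\alpha$, $v_{-i}$ and $x_{-i}$. Fix these three quantities, and let $c(v_i)$ be the one coefficient of $f^i$ that can remain at $v_i$. Their contribution to $\ip{f^i}{\mathsf B_if^i}$ is the left side of Lemma \ref{lem:weight} for the assignment $v_i\mapsto\phi_i(v,x_{-i})$. Summing over $\alpha$ and $x_{-i}$ and averaging over $v_{-i}$ gives $\ip{f^i}{\mathsf B_if^i}\le1-\gamma$.

\emph{Step 4: combining the estimates.} We have $\ip f{\mathsf B_if}\le\ip{f^i}{\mathsf B_if^i}+2D\|f-f^i\|$. Therefore
\[
\E_i\ip f{\mathsf B_if}\le1-\gamma+2D\Big(\|f_\perp\|+\sqrt{\bar\mu}+2\bar\mu^{1/8}+\sqrt{2\ell/p}\Big)\le1-\frac\gamma2+2D\|f_\perp\|,
\]
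by the choice of $p$ and because $\bar\mu\to0$ as $\ell\to\infty$. Combining this with \eqref{eq:refresh} and $\zeta\le1/2$ gives
\[
\ip f{\mathsf Af}\le1+\eta-\frac{\zeta\gamma}2+2D\zeta\|f_\perp\|-\frac{\|f_\perp\|^2}{2p}
\le1+\eta-\frac{\zeta\gamma}2+2D^2\zeta^2p=1-\eta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:walk}]
Given a satisfying assignment $\phi$, set $b^*(v,Z)=\sum_iZ_i(\phi(v_i))$. At each step, the old and new labels of the chosen slot belong to $\Pi$. They give the required arc.

In the \textsc{No} case, let $\mathsf P_s$ multiply by the indicator of $\{(\omega,b):b\in T_s(\omega)\}$. Let $U$ be the union of these sets for $s$ and $s+1$. The operator $\mathbf 1_U\mathsf A\mathbf 1_U$ is symmetric with nonnegative entries, so its norm equals its largest eigenvalue. Lemma \ref{lem:norm} therefore gives $\|\mathsf P_s\mathsf A\mathsf P_{s+1}\|\le1-\eta$. The expected number of paths within the lists is
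\[
r\,\ip{\mathbf 1}{\mathsf P_0\mathsf A\mathsf P_1\cdots\mathsf A\mathsf P_\tau\mathbf 1}\le r(1-\eta)^\tau\le1/8.\qedhere
\]
\end{proof}

\section{Hardness Reductions}
\label{app:hard}

\begin{proof}[Proof of Lemma \ref{lem:scen}]
\emph{The \textsc{Yes} case.} Let $M^*$ contain:
\begin{itemize}
\item the pair $(X,X)$ for every node $X$;
\item every pair from one layer to the next that makes one elementary change of position or flips one address bit;
\item every pair $\big((j,\omega,x),(j+1,\omega,x+b^*(\omega))\big)$.
\end{itemize}
Then $|M^*|\le JS(\Delta+L+2)=O(\ell^5S)$. Extend the path of Lemma \ref{lem:walk} to the root and the terminal. Pairs of the second type traverse all bridges and links, and they cross the clusters on added levels. Pairs of the third type cross the clusters $(s,b^*(\omega_s))$. This gives a path from source to sink through consecutive layers. Each node on it sends its unit to the next node. Every other active node sends its unit to its own cold stream.

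\emph{The \textsc{No} case.} Fix $M$ with $|M|\le v_0$. We say that $M$ \emph{joins} two points if it contains the ordered pair of their nodes. Two points are \emph{near} if they belong to one cluster or to one route, and \emph{far} otherwise. A cluster is \emph{open} if $M$ joins one of its in-path points to one of its out-path points. We bound the probabilities of three events.

(a) \emph{$M$ joins two far points.} Condition on the walk. Far points use disjoint sets of the random addresses $\lambda,\nu_a,\nu'_a$, so their own addresses are independent and uniform. For a given pair of $M$, the position in the first node's layer is correct with probability $1/|\Omega|$. There are at most $(rD)^2$ choices of points. Event (a) therefore has probability at most
\[
\frac{|M|(rD)^2}{|\Omega||\Lambda|^2}\le\frac{\mu r^3}{8|\Lambda|}\le\frac18.
\]

(b) \emph{Some level in $\{0,\dots,\tau\}$ has more than $\mu r$ open clusters.} Fix a pair of $M$, with addresses $x$ and $x'$. Its layers allow it to open clusters on at most one level $s$. Its positions equal $\omega_s$ with probability at most $1/|\Omega|$.

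Fix one of the $D^2$ choices of an in-path and an out-path, and consider their points in these two layers in cluster $(s,b)$. Let $I$ be the set of bits at which the first point shows $\lambda$ and the second still shows $\lambda+b$. The set $I$ depends only on the layers. The first address is uniform. Given the first, the second differs from it by $b$ on $I$ and is uniform outside $I$. So the addresses equal $(x,x')$ with probability $2^{-L}2^{-(L-|I|)}$ if $b$ agrees with $x+x'$ on $I$, and with probability 0 otherwise. At most $2^{L-|I|}$ values of $b$ agree, so these probabilities sum to at most $1/|\Lambda|$.

The expected number of open clusters on levels $0,\dots,\tau$ is thus at most $D^2|M|/S\le\mu r/8$. By Markov's inequality, (b) has probability at most $1/8$.

(c) \emph{Event (b) fails, and $\Gamma$ has a path of open clusters from level 0 to level $\tau$.} Condition on all cluster addresses, which are independent of the walk. Whether $(s,b)$ is open now depends only on $\omega_s$. Let $T_s(\omega)$ be the set of $b$ that would be open if $\omega_s=\omega$, and replace it by the empty set if it has more than $\mu r$ elements. By Lemma \ref{lem:walk}, (c) has probability at most $1/8$.

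It remains to show that serving the scenario implies (a), (b) or (c). Choose one point at each node of a serving path, using the designated points at the source and sink. If (a) fails, consecutive points are near. Call a cluster \emph{good} if it ends a path of open clusters that starts at the root. Along the sequence of points, the following invariant holds:
\begin{itemize}
\item an in-path point belongs to the root or to a successor of a good cluster;
\item an out-path point belongs to a good cluster, and an interior link point lies on a link leaving a good cluster.
\end{itemize}
Indeed, layers never decrease. A move within a cluster stays among its in-paths, stays among its out-paths, or goes from an in-path to an out-path and so opens it. Any other move goes forward along one route. The sink is an out-path point of the terminal, so the terminal is good. Hence (b) or (c) occurs.
\end{proof}

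Both theorems use the following sample. For an integer $\psi\ge\ell^5$, draw $K=\psi v_0$ independent scenarios and set $\bar h=\psi r^2$. Discard every scenario that has a node active in at least $\bar h$ other scenarios. Each node is then active in at most $\bar h$ remaining scenarios.

\begin{lemma}\label{lem:sample}
In the \textsc{No} case, with probability at least $0.98$, at most $K/10$ scenarios are discarded and every set of at most $v_0$ matches serves fewer than $K/2$ scenarios.
\end{lemma}
\begin{proof}
A node is active in a given scenario with probability at most $rD/S$. Its expected number of appearances is at most $KrD/S\le\bar h/8$. By the Chernoff bound, a given scenario is discarded with probability at most $JrD\,2^{-\bar h}$. This tends to 0 as $\ell$ grows. Markov's inequality gives the first claim with probability at least $0.99$.

Only pairs of nodes whose positions are joined by at most $J$ elementary changes can help to serve a scenario. There are at most $J^2S|\Lambda|\Delta^J$ such pairs. Since $v_0\ge S$ for large $\ell$, the number of sets of at most $v_0$ such pairs is at most
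\[
\big(eJ^2|\Lambda|\Delta^J\big)^{v_0}\le e^{\ell^4v_0}.
\]
By Lemma \ref{lem:scen} and Hoeffding's inequality, each such set serves $K/2$ or more scenarios with probability at most $e^{-K/32}\le e^{-\ell^5v_0/32}$. A union bound gives the second claim with probability at least $0.99$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hardh}]
Take the largest $\ell$ with $\ell^54^\ell\le h_0$, and let $\psi=\ell^5$. Place each remaining scenario in its own block. The instance is binary and has $h\le\bar h\le h_0$. It always has a solution, because each source can send directly to its sink while all other nodes supply themselves. Its size is polynomial, since $\ell$ is constant and $S=(|V|r^{|\Sigma|})^pr^3$.

Each block is balanced, so no solution sends heat between blocks. A feasible $M$ must serve every remaining scenario. Otherwise, let $\mathcal X$ be the set of active nodes that are reachable from its source along pairs of $M$, through active nodes of nondecreasing layers. The set $\mathcal X$ contains the source but not the sink. Within the block, its hot streams supply $|\mathcal X|$ units. These units can go only to its cold streams, which demand $|\mathcal X|-1$ units. This is a contradiction.

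By Lemma \ref{lem:sample}, the \textsc{No} case gives $\OPT>v_0$ with probability at least $0.98$. The \textsc{Yes} case always gives $\OPT=O(\ell^5S)$. The ratio of these bounds is
\[
\Omega(r/\ell^6)=\Omega\big(\sqrt{h_0}/\log^{8.5}h_0\big),
\]
which exceeds $10\sqrt{h_0}/\log^9h_0$ for large $h_0$. Run the supposed algorithm and accept if it returns at most $v_0$ matches. By Markov's inequality, this decides the constraint graph problem with error at most $0.1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hardk}]
Let $u=\lceil\log(JS)\rceil$ and $\psi=\ell^5u$. Create $\bar h^2$ blocks, and assign each remaining scenario to an independent uniform block. Then discard every scenario that shares a node with another scenario in its block. This happens to a given scenario with probability at most $JrD\bar h/\bar h^2=o(1)$. So with probability at least $0.99$, at most $K/10$ further scenarios are lost. The instance is binary, and $M^*$ remains feasible in the \textsc{Yes} case.

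Call a block \emph{mixed} for a pair of nodes $(X,Y)$ if it was assigned two different scenarios, one with $X$ active and the other with $Y$ active. There are at most $\bar h^2$ such pairs of scenarios. If $3u$ blocks are mixed, then $3u$ disjoint pairs each share a block. This has probability at most
\[
\binom{\bar h^2}{3u}\bar h^{-6u}\le\frac1{(3u)!}.
\]
There are $(JS)^2$ pairs of nodes. So with probability at least $0.99$, none has $3u$ mixed blocks.

Consider the \textsc{No} case. Assume that these events and those of Lemma \ref{lem:sample} hold, and suppose that $M$ is feasible with $|M|\le v_0$. If a scenario of the instance is not served, its set $\mathcal X$ from the preceding proof must send heat to another scenario in the same block. This uses a match $(X,Y)$ for which the block is mixed. The match and the block determine the unserved scenario, since it contains $X$. So at most $3uv_0\le K/10$ scenarios of the instance are unserved, and fewer than $K/2$ are served. But the instance has at least $0.8K$ scenarios. Hence $\OPT>v_0$ with probability at least $0.96$.

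The gap is again $\Omega(r/\ell^6)$, and now
\[
k\le J\bar h^2=O(\ell^{13}r^4u^2),\qquad\log N\le u+1,\qquad u=O\big(\ell(\ell+\log|V|)\big).
\]
The reduction takes time $2^{O(u)}$.

For (i), take $\ell=\lceil c'\log\log|V|\rceil$ with $c'=(2c+1)/\varepsilon$. The running time is $|V|^{O(\log\log|V|)}$, and $u=O(\log^2|V|)=O(r^{2/c'})$. Thus
\[
k^{1/4-\varepsilon}\log^cN\le r^{1-4\varepsilon}u^{c+1/2}\ell^{O(1)}\le r^{1-3\varepsilon}\ell^{O(1)}=o(r/\ell^6).
\]
For (ii), take $\ell=\lceil\log|V|\rceil$. The running time is $|V|^{O(\log|V|)}$ and $\log N=O(\ell^2)$, so the gap is $2^{\Omega(\sqrt{\log N})}$. In both cases, conclude as in Theorem \ref{thm:hardh}.

For the last assertion, keep both streams of all $JS$ nodes. Multiply all data by $F=J^2S+1$, and then add 1 to every supply and demand. Blocks remain balanced. The set $M^*$ remains feasible because it contains every pair $(X,X)$. In an unserved scenario, the scaled supply of $\mathcal X$ exceeds its scaled demand by $F$, whereas the added demand in the whole block is only $J^2S$. So $\mathcal X$ must still send heat to another scenario in its block, and the rest of the argument is unchanged.
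\end{proof}

\end{document}
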